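# A One-Step Covering Proof of the Regret Bound for Robust Contextual Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Cristian & Perakis (2024, Theorem 4.1) for their discretization method in contextual stochastic optimization. We prove it by one double count: each cell of the discretization pays for the violation it contains, and a random cell contains, on average, at least a $1/c_\epsilon$ share of the total. Both classes of objectives in the theorem then follow from one triangle inequality. The argument also sharpens the bound, because the sampling error comes out proportional to the quantity being bounded. The published sampling term omits a scale factor. We recover the published inequality for regrets in $[0,1]$, prove the correctly scaled one in general, and show by example that the correction is necessary.

## 1 Introduction

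A decision-maker who must act before costs are known often cares most about how far the regret will exceed a tolerance. Cristian & Perakis (2024), henceforth CP, address this problem by attaching to each training sample a cell of nearly optimal decisions. They learn how likely each cell is to contain the next optimal decision, and use these probabilities as weights in a surrogate objective. Their main theorem bounds the true expected excess regret by this surrogate. This note contributes the following.

1) **A simpler proof:** We bound a single quantity, the average violation contained in a cell, from above and from below. No intermediate objective or conditional expectation is needed, and the two classes of objectives share one computation.

2) **A sharper, correctly scaled bound:** We keep the hypotheses of CP and their constants $\alpha,\beta_\epsilon,c_\epsilon,\theta$. Only the coefficient of the sampling term changes. Ours is at most the published one for regrets in $[0,1]$, and the published one is false for large regrets.

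3) **A guarantee for all decisions at once:** A few more lines give the bound simultaneously over the feasible region, with no complexity term. It therefore applies to the decision that the method prescribes.

## 2 Related work

**The original proof:** The only earlier proof we know is in Appendix A of CP, displays (19)–(39). (We have not examined the later thesis of Cristian (2025).) That proof introduces an objective with exact weights and concentrates it around its mean. It estimates the mean by conditioning an independent cost vector on a covering event, and then compares the exact and learned objectives. Finally, it checks a regret comparison by a separate calculation for each class.

The regret comparison, our (7), is due to CP. So is the plan of combining it with an exchange of expectations and the inequality of Hoeffding (1963). What is new here is the variable to which Hoeffding's inequality is applied, together with the common derivation of (7).

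**Covering and concentration:** Our double count is the standard one for fractional covers; see Lovász (1975). For kernel weights, Wang et al. (2024) pass from one decision to all decisions through a finite net of the feasible region. Appendix B avoids a net by using a known device, the comparison of a hinge function with an exponential; see Panchenko (2003, Lemma 1) and Bentkus (2004).

## 3 The Framework

The setting is that of CP. A decision $w$ in a feasible region $\mathcal P$ costs $g_\nu(w)$, and $w^*(\nu)$ denotes a chosen minimizer. Given features $x$, the parameter $\nu$ has law $D_x$. The training points $(x^k,\nu^k)$, $k=1,\dots,N$, are i.i.d. All functions are assumed measurable, and $u_+=\max\{u,0\}$.

We fix $x$ throughout. The symbol $\mathbb E_\nu$ means integration over $\nu\sim D_x$ with the training sample held fixed.

**Definition 1** *The regret of $w$ under $\nu$ is*
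$$R_\nu(w)=g_\nu(w)-g_\nu(w^*(\nu)).\tag{1}$$

**Assumption 3.1** *For every $\nu$ and every $w\in\mathcal P$, we have $R_\nu(w)\le M_1$.*

**Discretization** Fix $\epsilon\ge0$. The $k$-th cell, its indicator and its probability are
$$H_k^\epsilon=\{w\in\mathcal P:R_{\nu^k}(w)\le\epsilon\},\qquad I_k(\nu)=\mathbb 1\{w^*(\nu)\in H_k^\epsilon\},\qquad p_k=\mathbb E_\nu I_k.\tag{2}$$
Let $\hat p_k$ be any estimates of the $p_k$. They may depend on the whole sample. For a tolerance $\phi\ge0$, the surrogate objective and the prediction error are
$$OBJ(w)=\frac1N\sum_{k=1}^N\hat p_k\,(R_{\nu^k}(w)-\phi)_+,\qquad \mathcal E=\frac1N\sum_{k=1}^N|\hat p_k-p_k|.\tag{3}$$
The method prescribes a minimizer of $OBJ$.

**Definition 2** *The covering constant $c_\epsilon$ is given by*
$$\frac1{c_\epsilon}=\inf_\nu\ \mathbb P_{\nu^1}\big(R_{\nu^1}(w^*(\nu))\le\epsilon\big).\tag{4}$$

The probability is over the training parameter only, and the infimum is over the possible values of $\nu$. This is how CP use the constant after their display (25); see also Appendix C.2. We assume $c_\epsilon<\infty$, since otherwise there is nothing to prove.

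## 4 Theoretical Regret Bound and Its Scope

**Theorem 4.1** *Suppose that Assumption 3.1 holds and that the objective belongs to one of the following classes.*

1. *Bi-Lipschitz objectives: there are $0<\mu\le L$ with $\mu\|w^1-w^2\|\le|g_\nu(w^1)-g_\nu(w^2)|\le L\|w^1-w^2\|$ for all $\nu,w^1,w^2$. Set $\alpha=L/\mu$ and $\beta_\epsilon=\epsilon$.*

2. *Quantile loss: $g_\nu(w)=\max\{q(\nu-w),(1-q)(w-\nu)\}$ with $0<q<1$, where, as in CP, $w^*(\nu)=\nu$. Set $\alpha=1$ and $\beta_\epsilon=\max\{\frac q{1-q},\frac{1-q}q\}\,\epsilon$.*

*Fix $w\in\mathcal P$ and $\delta\in(0,1)$, and write*
$$\theta=\alpha(\beta_\epsilon+\phi),\qquad v=\mathbb E_\nu\,(R_\nu(w)-\theta)_+,\qquad t=\sqrt{\frac{\log(1/\delta)}{2N}}.$$
*Then, with probability at least $1-\delta$,*
$$v\le c_\epsilon\,\alpha\Big(OBJ(w)+M_1\mathcal E+\frac v\alpha\,t\Big).\tag{5}$$
*In particular, since $v\le M_1$ and $\alpha\ge1$,*
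$$\mathbb E_\nu\,(R_\nu(w)-\theta)_+\le c_\epsilon\,\alpha\bigg(OBJ(w)+M_1\mathcal E+M_1\sqrt{\frac{\log(1/\delta)}{2N}}\bigg).\tag{6}$$

Appendix A contains the proof. Appendix B shows that (6) holds for all $w$ simultaneously when $\delta\le e^{-1/2}$.

**Relation to the published statement.** CP print the inequality with coefficient $1$ in front of $t$. This follows from (5) whenever $v\le\alpha$. It therefore holds whenever $M_1\le\alpha+\theta$, and in particular for regrets in $[0,1]$. Their concentration step (23) tacitly takes the summands to have range at most $1$, and Remark A.1 recovers the printed inequality in that case too.

For unrestricted $M_1$ the printed inequality is false. Changing the unit of cost rescales every term except $t$, and Appendix C.1 turns this into a counterexample that lies in both classes. Inequality (6) is exactly the published bound for regrets in $[0,1]$, rewritten in an arbitrary unit.

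**Effect of the sample size.** If $c_\epsilon t<1$, then (5) rearranges to
$$v\le\frac{c_\epsilon\,\alpha}{1-c_\epsilon t}\,\big(OBJ(w)+M_1\mathcal E\big).$$
Thus once $N\ge2c_\epsilon^2\log(1/\delta)$, sampling costs at most a factor of two and no additive term. This supports the advice of CP to choose $\epsilon$ so that $1/c_\epsilon$ is at least of order $1/\sqrt N$.

**Quadratic objectives.** CP list positive definite quadratics as an example of the first class. They need not belong to it, as $w^2$ on $[-1,1]$ shows. Appendix C.3 gives valid constants for strongly convex costs.

## 5 Conclusions

The regret bound of CP is a covering inequality. Random cells cover each possible optimal decision with frequency at least $1/c_\epsilon$, and the surrogate pays for the violation inside each cell. The objective enters only through the comparison (7), so a new class of objectives requires only a check of that inequality.

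## References

Vidmantas Bentkus. On Hoeffding's inequalities. *Annals of Probability*, 32(2):1650–1673, 2004.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Rares Cristian. *Aligning Machine Learning and Robust Decision-Making*. PhD thesis, Massachusetts Institute of Technology, 2025.

Rares Cristian and Georgia Perakis. A discretization framework for robust contextual stochastic optimization. In *International Conference on Learning Representations*, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

László Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390, 1975.

Dmitry Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31(4):2068–2081, 2003.

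Yijie Wang, Grani A. Hanasusanto, and Chin Pang Ho. Generalization bounds for contextual stochastic optimization using kernel regression. *arXiv:2407.10764*, 2024.

## A Proof of Theorem 4.1

We use Hoeffding's inequality in the following form. If $Y_1,\dots,Y_N$ are i.i.d. in $[0,B]$ with mean $m$, then their average is at least $m-Bt$ with probability at least $1-e^{-2Nt^2}=1-\delta$. Its short proof is recalled in Remark A.2.

**Proof:** Assume for the moment that, for all $\nu,\nu',w$,
$$R_{\nu'}(w^*(\nu))\le\epsilon\quad\Longrightarrow\quad R_\nu(w)\le\alpha\big(R_{\nu'}(w)+\beta_\epsilon\big).\tag{7}$$
Let $V(\nu)=(R_\nu(w)-\theta)_+$, and let
$$Z_k=\mathbb E_\nu[I_kV]$$
be the part of the expected violation $v$ that falls in cell $k$.

*Upper bound.* Put $r_k=(R_{\nu^k}(w)-\phi)_+\in[0,M_1]$. Wherever $I_k=1$, (7) gives $V\le\alpha r_k$. Hence $Z_k\le\alpha p_kr_k\le\alpha(\hat p_kr_k+M_1|\hat p_k-p_k|)$, and
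$$\frac1N\sum_{k=1}^NZ_k\le\alpha\big(OBJ(w)+M_1\mathcal E\big).\tag{8}$$

*Lower bound.* Each $Z_k$ is the same function of $\nu^k$, so the $Z_k$ are i.i.d. They lie in $[0,v]$. By Fubini's theorem and (4), their mean is $\mathbb E_\nu[V\cdot\mathbb P_{\nu^k}(I_k=1)]\ge v/c_\epsilon$. So, with probability at least $1-\delta$,
$$\frac1N\sum_{k=1}^NZ_k\ge\frac v{c_\epsilon}-vt.\tag{9}$$
Together, (8) and (9) give (5).

*Proof of (7).* In both classes there is a function $d$ that satisfies the triangle inequality and
$$d(w^*(\nu),w)\le R_\nu(w)\le\alpha\,d(w^*(\nu),w),\qquad d(a,b)\le\kappa\,d(b,a),\qquad \kappa\epsilon=\beta_\epsilon.\tag{10}$$

1. *Bi-Lipschitz objectives:* take $d(a,b)=\mu\|a-b\|$ and $\kappa=1$.
2. *Quantile loss:* take $d(a,b)=g_a(b)$, and let $\kappa$ be the ratio of the larger of $q,1-q$ to the smaller. The triangle inequality holds because $d$ is a maximum of two linear functions of $a-b$.

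Let $a=w^*(\nu)$ and $b=w^*(\nu')$. The premise of (7) gives $d(b,a)\le\epsilon$, and therefore
$$R_\nu(w)\le\alpha\,d(a,w)\le\alpha\big(d(a,b)+d(b,w)\big)\le\alpha\big(\beta_\epsilon+R_{\nu'}(w)\big).\qquad\blacksquare$$

**Remark A.1** The proof shows that the i.i.d. variables $p_kr_k\ge Z_k/\alpha$ have mean at least $v/(c_\epsilon\alpha)$ and average at most $OBJ(w)+M_1\mathcal E$. If they lie in a fixed interval of length $1$, applying Hoeffding's inequality to them gives the bound with coefficient $1$ in front of $t$.

**Remark A.2** For completeness, here is the textbook proof of Hoeffding's inequality (Boucheron et al., 2013, Chapter 2). The case $B=0$ is trivial, so rescale to $B=1$. The function $\Lambda(s)=\log\mathbb Ee^{s(m-Y_1)}$ has $\Lambda(0)=\Lambda'(0)=0$. Its second derivative is the variance of $Y_1$ under a tilted law on $[0,1]$, so it is at most $1/4$. Thus $\Lambda(4t)\le2t^2$. By independence, the average $\bar Y$ satisfies
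$$\mathbb E\,e^{4Nt(m-\bar Y-t)}\le e^{-2Nt^2}=\delta.\tag{11}$$
Markov's inequality finishes the proof.

## B A Bound for All Decisions Simultaneously

The prescribed decision depends on the sample, so a bound for fixed $w$ does not apply to it directly. The following extension covers it. It is not needed for Theorem 4.1.

**Theorem B.1** *Under the hypotheses of Theorem 4.1, let $\delta\le e^{-1/2}$. With probability at least $1-\delta$, inequality (6) holds simultaneously for all $w\in\mathcal P$, all $\phi\ge0$ and all weights $\hat p_k$.*

**Proof:** Let $X(\nu)=1/c_\epsilon-\frac1N\sum_kI_k(\nu)$ be the shortfall in coverage at $\nu$, and put $\Delta=\mathbb E_\nu X_+$. Inequality (8) holds for every sample, and $0\le V\le M_1$. Hence
$$\frac v{c_\epsilon}=\frac1N\sum_{k=1}^NZ_k+\mathbb E_\nu[XV]\le\alpha\big(OBJ(w)+M_1\mathcal E\big)+M_1\Delta.$$
Since $\Delta$ does not depend on $w$, $\phi$ or the weights, and $\alpha\ge1$, it suffices to show that $\mathbb P(\Delta>t)\le\delta$.

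Set $\lambda=4Nt$, so that $\lambda t=2\log(1/\delta)\ge1$. For every real $u$,
$$1+\lambda(u_+-t)\le e^{\lambda(u-t)}.$$
For $u\ge0$ this is $1+z\le e^z$, and for $u<0$ the left side is at most $0$. Taking $u=X(\nu)$ and integrating shows that $\Delta>t$ implies $\mathbb E_\nu e^{\lambda(X-t)}>1$.

For fixed $\nu$, the $I_k(\nu)$ are i.i.d. in $[0,1]$ with mean at least $1/c_\epsilon$. By (11) and Fubini's theorem, $\mathbb E_\nu e^{\lambda(X-t)}$ has expectation at most $\delta$ over the sample. Markov's inequality gives the claim. $\blacksquare$

## C Examples

### C.1 The scale factor is necessary

Let $M>1$, $\mathcal P=[0,2M]$ and $g_\nu(w)=|w-\nu|/2$. There are no features, and $\nu$ equals $2M$ with probability $p$ and $0$ otherwise. This is the quantile loss with $q=1/2$. It is also bi-Lipschitz with $L=\mu=1/2$, because $\nu$ is an endpoint of $\mathcal P$. Here $M_1=M$ and $\alpha=1$.

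Take $\epsilon=1$, $\phi=0$, $w=0$ and $\hat p_k=p_k$. Then $\theta=1$ and $\mathcal E=0$, and $I_k(\nu)=1$ exactly when $\nu=\nu^k$. If $S$ counts the samples equal to $2M$, then
$$v=p(M-1),\qquad OBJ(0)=pMS/N.$$

Now let $p=1/2$, so that $c_\epsilon=2$, and let $N$ be odd. With a coefficient $C$ in front of $t$, the bound reads
$$\frac{M-1}2\le\frac{MS}N+2Ct.$$
With probability $1/2$ we have $S\le(N-1)/2$, and then the bound forces $M\le N(1+4Ct)$. So for any $\delta<1/2$, the choice $C=1$ fails once $M>N(1+4t)$. For fixed $N$ and $\delta$, any valid coefficient must grow at least linearly in $M_1$.

### C.2 The covering constant cannot be averaged

One might read the probability in the definition of $c_\epsilon$ as being over both $\nu$ and $\nu^1$. Under that reading the theorem is false, even with the scale factor. In the example above, take $p=1/4$ and $M=2$. The constant would be $1/(p^2+(1-p)^2)=8/5$. As $N\to\infty$, the right side of (6) would tend almost surely to $\frac85\cdot\frac18=\frac15$, whereas $v=\frac14$.

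### C.3 Strongly convex objectives

Suppose that $\epsilon>0$ and that, for some $\sigma,L>0$ and all $\nu,w$,
$$\sigma\|w-w^*(\nu)\|^2\le R_\nu(w)\le L\|w-w^*(\nu)\|.$$
This holds when $\mathcal P$ is convex and every $g_\nu$ is $L$-Lipschitz and $2\sigma$-strongly convex on $\mathcal P$. For a compact convex region and bounded parameters, it covers uniformly positive definite quadratics. It also covers the inventory cost in Section 5.1 of CP when the quadratic ordering cost is positive.

Under the premise of (7), the triangle inequality through $w^*(\nu')$ and the estimate $\sqrt r\le(r+\epsilon)/(2\sqrt\epsilon)$ give
$$R_\nu(w)\le\frac L{\sqrt\sigma}\Big(\sqrt{R_{\nu'}(w)}+\sqrt\epsilon\Big)\le\frac L{2\sqrt{\sigma\epsilon}}\big(R_{\nu'}(w)+3\epsilon\big).$$
Thus (7) holds with $\alpha=\max\{1,L/(2\sqrt{\sigma\epsilon})\}$ and $\beta_\epsilon=3\epsilon$. Under Assumption 3.1, Theorems 4.1 and B.1 follow with these constants.
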